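# A short proof of the convergence rates of wavelet thresholding estimators with negatively super-additive dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the rates of block and term-by-term wavelet thresholding over Besov balls when the noise is negatively super-additive dependent (NSD). A deterministic inequality reduces both results to the case of a zero regression function, and one exponential moment settles that case. No covariance condition, Coiflet property or concentration inequality for suprema is needed. The statements of Yu et al. (2019) require corrections to the thresholds and, for the term-by-term estimator, to the tail assumption. Counterexamples show that these corrections cannot be omitted.

## 1. Introduction

Consider the fixed design regression model

$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n. \tag{1.1}$$

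The errors have a common law with mean zero and variance $\sigma^2\in(0,\infty)$, and $g$ is to be estimated in $L^2[0,1]$.

For independent Gaussian errors, term-by-term thresholding goes back to Donoho and Johnstone (1994), and the minimax theory of block thresholding to Hall et al. (1999) and Cai (1999). Non-Gaussian errors were studied by Delyon and Juditsky (1996) and Averkamp and Houdré (2005), and correlated errors by Li and Xiao (2010). We consider the following form of dependence, due to Hu (2000).

**Definition 1.1.** We call $\Phi:\mathbb R^n\to\mathbb R$ super-additive when $\Phi(x\vee y)+\Phi(x\wedge y)\ge\Phi(x)+\Phi(y)$ for all $x,y$, with maximum and minimum taken coordinatewise.

**Definition 1.2.** Let $\varepsilon^*$ have independent coordinates and the same marginals as $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. We call $\varepsilon$ NSD when $E\Phi(\varepsilon)\le E\Phi(\varepsilon^*)$ for every super-additive $\Phi$ for which both sides exist.

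Yu et al. (2019) study NSD errors satisfying

$$v(k)=\sup_m\sum_{m':\,|m'-m|\ge k}|\mathrm{Cov}(\varepsilon_m,\varepsilon_{m'})|\to0\qquad(k\to\infty). \tag{1.2}$$

Their main result, Theorem 2.3, gives the optimal rate for block thresholding with bounded errors, up to a logarithmic factor when $p<2$. Their Theorem 2.2 is its term-by-term companion. The two proofs use separate decompositions of the risk into many terms, and several terms in the block case are bounded by reference to Hall et al. (1999) and Li and Xiao (2010).

The closest general approach we know is that of Chesneau et al. (2010), who reduce the risk of a James–Stein block rule to conditions on the noise at half the threshold. They work in a sequence model, so there is no sampling error, and they obtain a larger logarithmic factor for $p<2$. Block noise conditions of this kind are commonly checked by concentration of a supremum over a sphere, as in Chesneau (2007).

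Our aim is one elementary proof for both estimators. It rests on three simplifications.

1. For each realization, we compare the loss with the loss on pure noise at any smaller threshold constant. No event involving both signal and noise has to be estimated.
2. We measure the sampling error in $L^{2+1/s}$. There a first-order bound already gives the minimax exponent for all $p$, and it covers the truncation bias as well.
3. We control the noise in a block by one Gaussian integral.

Neither theorem of Yu et al. is true exactly as printed, even for independent errors. Their block theorem allows every threshold $\lambda^2\ge\sigma^2/n$. In fact the lower limit cannot depend on $\sigma$ alone, and $n\lambda^2$ must stay bounded when $p<2$. With the threshold so corrected, we prove the theorem for all their errors and all their $(s,p,q)$, with the same rates. Their term-by-term theorem likewise needs a larger threshold constant, and it also needs an exponential moment.

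Section 2 states the theorems and Section 3 gives the counterexamples. Sections 4 and 5 contain the whole proof and do not use Section 3.

## 2. Main results

### 2.1. Background

Throughout, $n$ is large, $\|\cdot\|$ is the $L^2[0,1]$ norm, and $C$ denotes constants independent of $n$, of the wavelet indices, and of $g$ in the Besov ball.

Let $\varphi,\psi$ be a compactly supported, continuously differentiable orthonormal scaling function and wavelet, with $\int\varphi=1$. We regard $[0,1]$ as a circle; Remark 5.1 covers boundary-corrected wavelets. Let $\varphi_{ij},\psi_{ij}$ be the periodizations of $2^{i/2}\varphi(2^ix-j)$ and $2^{i/2}\psi(2^ix-j)$, with $j$ taken modulo $2^i$, and let $V_i=\mathrm{span}_j\,\varphi_{ij}$. For $f=\varphi_{ij}$ or $\psi_{ij}$ we have the standard properties

$$f(x)=0\ \text{ if }|x-j2^{-i}|>C2^{-i},\qquad \|f\|_\infty+\int_0^1|f'|\le C2^{i/2},\qquad \sum_j\varphi_{ij}=2^{i/2}. \tag{2.1}$$

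Fix $1\le p,q\le\infty$, $s>1/p$ and $M>0$. Write $\beta_{ij}=\langle g,\psi_{ij}\rangle$ and $\beta_i=(\beta_{ij})_j$. The Besov ball $B^s_{p,q}(M)$ consists of the $g$ with

$$\Big|\int g\Big|+\Big\|\big(2^{i(s+1/2-1/p)}\|\beta_i\|_p\big)_{i\ge0}\Big\|_q\le M.$$

Starting the norm at another fixed level gives an equivalent norm. Comparing norms on $\mathbb R^{2^i}$, we get

$$\|\beta_i\|_\nu\le M2^{-i(s+1/2-\max(1/p,\,1/\nu))},\qquad 1\le\nu\le\infty. \tag{2.2}$$

The case $\nu=\infty$ shows that the wavelet series converges uniformly and that $\|g\|_\infty\le C$. We identify $g$ with its sum.

Let $i_0=i_0(n)\ge0$ be any integer with $2^{i_0-1}\le n^{1/(2s+1)}$. Yu et al. take the largest one; with $i_0=0$ the estimators below do not depend on $s$. Cut each level $i\ge i_0$ into blocks $\Gamma$ of $l$ consecutive indices, the last one possibly shorter. Let $P_0$ and $P_\Gamma$ be the orthogonal projections onto $V_{i_0}$ and onto the span of the wavelets in $\Gamma$. Define

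$$T_tF=P_0F+\sum_\Gamma P_\Gamma F\;\mathbf 1\{\|P_\Gamma F\|>t\}.$$

Both estimators have the form $T_{t_c}G$, where $c>0$ is the threshold constant. Each has its own target rate $R_n$.

*The term-by-term estimator $\bar g$.* Take $l=1$, $t_c^2=c\log n/n$ and $2^{i_1-1}\le n/\log n\le2^{i_1}$. Let $G\in V_{i_1+1}$ have coefficient $n^{-1}\sum_mY_mf(x_m)$ on each $f=\varphi_{i_0j}$ and each $f=\psi_{ij}$, $i_0\le i\le i_1$. Put

$$R_n=(\log n/n)^{2s/(2s+1)}.$$

*The block estimator $\hat g$.* Take $n=2^{i_2}$, let $l$ be $\log n$ rounded to an integer, and put $t_c^2=cl/n$ and $G=n^{-1/2}\sum_mY_m\varphi_{i_2m}$. Thus a block is kept when $l^{-1}\|P_\Gamma G\|^2>\lambda^2=c/n$. Put

$$R_n=n^{-2s/(2s+1)}(\log n)^{(2/p-1)^+/(2s+1)}.$$

In either case, $Z$ denotes the function $G$ computed from the $\varepsilon_m$ in place of the $Y_m$. Note that $2^{i_0}/n\le CR_n$.

### 2.2. Main theorems

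The first theorem makes no assumption on the noise.

**Theorem 2.1.** *Fix $0<c_0<c_1\le c_2<\infty$. For either estimator, every $c\in[c_1,c_2]$, every $g\in B^s_{p,q}(M)$ and every $\varepsilon\in\mathbb R^n$,*

$$\|T_{t_c}G-g\|^2\le C\big(R_n+\|T_{t_{c_0}}Z\|^2\big).$$

*If $p\ge2$ and $2^{i_0}\ge n^{1/(2s+1)}$, this holds uniformly over all $c\ge c_1$.*

**Remark 2.1.** For a given noise, let $c_*$ be the infimum of the constants $c$ for which the risk at $g=0$ is $O(R_n)$. By Theorem 2.1 the rate holds over the whole ball for every fixed $c>c_*$, and by definition it fails for $c<c_*$. So the reduction loses no valid threshold constant, except possibly $c_*$ itself.

The remaining theorems use the marginal condition

$$Ee^{x\varepsilon_1}\le e^{L^2x^2/2}\qquad\text{for }|x|<\delta. \tag{2.3}$$

If $|\varepsilon_1|$ has some finite exponential moment, Taylor expansion gives (2.3) for suitable $L,\delta>0$. If $|\varepsilon_1|\le L$, it holds with $\delta=\infty$, because convexity gives $Ee^{x\varepsilon_1}\le\cosh(Lx)$.

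**Theorem 2.2.** *Let the errors be NSD and satisfy (2.3) for some $L,\delta>0$. There is a constant $c_0$, depending only on $L$, $\delta$ and the wavelet, such that for every fixed $c>c_0$,*

$$\sup_{g\in B^s_{p,q}(M)}E\|\bar g-g\|^2\le C(\log n/n)^{2s/(2s+1)}.$$

**Theorem 2.3.** *Let the errors be NSD with $|\varepsilon_m|\le L$, or more generally NSD and satisfying (2.3) with $\delta=\infty$. If $10L^2\le n\lambda^2\le c_2$ for a fixed $c_2$, then*

$$\sup_{g\in B^s_{p,q}(M)}E\|\hat g-g\|^2\le
\begin{cases}Cn^{-2s/(2s+1)},&p\ge2,\\[2pt]
Cn^{-2s/(2s+1)}(\log n)^{(2-p)/(p(2s+1))},&1\le p<2.\end{cases}$$

*If $p\ge2$ and $2^{i_0}\ge n^{1/(2s+1)}$, no upper bound on $\lambda$ is needed.*

**Remark 2.2.** Condition (1.2) is not assumed. We do not claim that the constant $10L^2$ is optimal. Remark 5.2 recovers the constant $c=2\sigma^2$ of Yu et al. in Theorem 2.2 for Gaussian NSD errors.

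## 3. Counterexamples

The errors in this section are independent, so they are NSD and satisfy (1.2).

**Example 3.1 (heavy tails and small thresholds).** Fix $c>0$, take $g=0$, and let the errors be symmetric. For either estimator there is $b>0$, depending only on the wavelet, with the following property. At least $bn/\log n$ blocks contain in their span a unit vector $f$ such that

$$\langle Z,f\rangle=\sum_ma_m\varepsilon_m,\qquad |a_m|\ge b(n\log n)^{-1/2}\ \text{ for at least }b\log n\text{ indices }m.$$

For $\bar g$, take $f=\psi_{i_1j}$ and use that $|\psi|$ is bounded away from zero on some interval. For $\hat g$, each $\psi_{i_2-1,j}$ is a shift of one fixed finite combination of the $\varphi_{i_2m}$. In each full block at that level, choose a fixed proportion of the wavelets that use disjoint sets of indices $m$, and let $f$ be their normalized sum.

Put $A=\sqrt{2c}/b$ and choose $k$ of the indices above, where $1\le k\le b\log n$. The block is kept if $\mathrm{sgn}(a_m)\varepsilon_m>A\log n/k$ at these indices and the remaining terms have a nonnegative sum. Each kept block adds at least $t_c^2$ to the loss. By independence and symmetry,

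$$E\|T_{t_c}Z\|^2\ge\frac{bc}{4}\,P\big(\varepsilon_1>A\log n/k\big)^k. \tag{3.1}$$

(a) Take $k=1$. Any polynomial rate then forces $P(\varepsilon_1>x)$ to decay exponentially. So finite variance does not suffice in Theorem 2.2, whatever $c$ is. For independent symmetric errors, our tail assumption is necessary.

(b) Let $\varepsilon_1=\pm L$ with probability $1/(2L^2)$ each, and $0$ otherwise, so that $\sigma^2=1$. For large $L$ we may take $k=\lfloor A\log n/L\rfloor+1$. The right side of (3.1) is then at least a constant times $n^{-A\log(2L^2)/L}$, and the exponent tends to zero as $L\to\infty$. So for bounded errors, no constant $c$ depending only on $\sigma$ works for either estimator. This includes the values $2\sigma^2$ and $\sigma^2$ in Yu et al.

**Example 3.2 (large thresholds).** Consider $\hat g$ with $p<2$, and suppose $c=n\lambda^2\to\infty$ along a subsequence. Fix $a>0$, put $\mu=a\sqrt{l/n}$, and let $i$ be the largest integer with $2^{i(s+1/2)}l^{-1/p}\mu\le M$. Then $2^i\asymp a^{-2/(2s+1)}nR_n$, and $i_0\le i<i_2$ for large $n$.

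Let $g$ have one coefficient $\mu$ in each full block of level $i$, and no other nonzero coefficient. Then $g\in B^s_{p,q}(M)$ and $\|g\|^2=O(R_n)$. By (5.1) below, the expected energy of $G$ at level $i$ is at most $\|EG\|^2+\sigma^22^i/n=O(R_n)$. The expected number of blocks kept at that level is therefore $O(R_n/t_c^2)=o(2^i/l)$. Each discarded full block costs $\mu^2$, so

$$E\|\hat g-g\|^2\ge(1-o(1))\,\mu^22^i/l\asymp a^{4s/(2s+1)}R_n.$$

Since $a$ is arbitrary, the rate fails.

## 4. Some lemmas

The first lemma is the only place where the proofs of the theorems use NSD. Splitting weights by sign is a standard device, also used by Yu et al.

**Lemma 4.1.** *Let $\varepsilon$ be NSD and satisfy (2.3). For $a\in\mathbb R^n$, put $S=\sum_ma_m\varepsilon_m$. Then $ES^2\le2L^2\|a\|_2^2$, and*

$$Ee^S\le e^{L^2\|a\|_2^2}\qquad\text{if }\|a\|_\infty<\delta/2.$$

**Proof.** Suppose first that the $a_m$ have one sign. The bounded function $\Phi(x)=\prod_m\min(e^{a_mx_m},N)$ is super-additive: we have $\Phi(x\vee y)\Phi(x\wedge y)=\Phi(x)\Phi(y)$, and the largest of these four factors is on the left. Letting $N\to\infty$ in Definition 1.2 gives $Ee^S\le\prod_mEe^{a_m\varepsilon_m}$.

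For general $a=a^+-a^-$, the Cauchy–Schwarz inequality now gives

$$Ee^S\le\big(Ee^{2\sum a_m^+\varepsilon_m}\;Ee^{-2\sum a_m^-\varepsilon_m}\big)^{1/2}\le e^{L^2\|a\|_2^2}.$$

For the second moment, let $x\to0$ in $1+x^2ES^2/2\le E\cosh(xS)\le e^{L^2x^2\|a\|_2^2}$. ∎

Put

$$D_t(g)^2=\sum_\Gamma\min(\|P_\Gamma g\|,t)^2.$$

Comparing a thresholding risk with such a sum plus the risk at zero is an idea of Donoho and Johnstone (1994). Deterministic inequalities of the next type go back to Delyon and Juditsky (1996). Our version allows any $\rho<1$ and an arbitrary $L^2$ perturbation.

**Lemma 4.2.** *Let $0<\rho<1$, $t>0$ and $g,u,w\in L^2$. If $P_0w=0$ and $\|P_\Gamma w\|\le\rho t$ for every $\Gamma$, then*

$$\|T_t(g+u+w)-g\|\le\frac2{1-\rho}\big(D_t(g)+\|u\|\big).$$

**Proof.** Fix $\Gamma$ and put $e_\Gamma=\min(\|P_\Gamma g\|,t)+\|P_\Gamma u\|$.

If $e_\Gamma\le(1-\rho)t$, the minimum equals $\|P_\Gamma g\|$ and $\|P_\Gamma(g+u+w)\|\le t$. The block is discarded, with error $\|P_\Gamma g\|\le e_\Gamma$.

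Otherwise $t<e_\Gamma/(1-\rho)$. Thresholding moves a block by at most $t$, so the error is at most $t+e_\Gamma+\rho t\le2e_\Gamma/(1-\rho)$.

The error on $V_{i_0}$ is $\|P_0u\|$. Sum the squares and apply Minkowski's inequality. ∎

The next lemma is the familiar calculation of the ideal risk; compare Cai (1999).

**Lemma 4.3.** *For either estimator, $D_t(g)^2\le CR_n$ on $B^s_{p,q}(M)$ when $t^2\asymp\log n/n$. If $p\ge2$ and $2^{i_0}\ge n^{1/(2s+1)}$, this holds uniformly in $t$.*

**Proof.** Put $\nu=\min(p,2)$ and $\kappa=\nu(s+1/2)-1>0$. Level $i$ contributes at most $(2^i/l+1)t^2$. By (2.2), it also contributes at most

$$t^{2-\nu}\sum_{\Gamma\text{ at level }i}\|P_\Gamma g\|^\nu\le t^{2-\nu}\|\beta_i\|_\nu^\nu\le Ct^{2-\nu}2^{-i\kappa}.$$

Define $N$ by $N^{\kappa+1}=lt^{-\nu}$. Use the first bound when $2^i\le N$ and the second otherwise. Summing the geometric series gives

$$D_t(g)^2\le Ct^2(N/l+\log n)=Ct^{4s/(2s+1)}\,l^{2/(\nu(2s+1))-1}+Ct^2\log n.$$

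This is $O(R_n)$ both for $l=1$ and for $l\asymp\log n$. For the last assertion, (2.2) gives $D_t(g)^2\le\sum_{i\ge i_0}\|\beta_i\|_2^2\le C2^{-2si_0}$. ∎

Sharper sampling estimates than the following are known for suitable kernels (Jaffard et al., 2010). We need only the idea behind the classical embedding of Besov spaces into functions of bounded $\nu$-variation (Peetre, 1976), with $\nu=2+1/s$.

**Lemma 4.4.** *Let the functions $K_1,\dots,K_n$ satisfy $\sum_mK_m=1$, $\sum_m|K_m|\le C$, and $K_m(x)=0$ for $|x-x_m|>h$. Then, on $B^s_{p,q}(M)$,*

$$\Big\|\sum_mg(x_m)K_m-g\Big\|\le Ch^{s/(2s+1)}.$$

**Proof.** Write $\omega f(x)=\sup_{|y-x|\le h}|f(y)-f(x)|$. The function to be estimated is bounded pointwise by $C\omega g$.

Put $\nu=2+1/s$. Since $\omega f(x)\le\int_{x-h}^{x+h}|f'|$, (2.1) shows that $\omega\psi_{ij}$ has integral at most $Ch2^{i/2}$. Its supremum is at most $C2^{i/2}$, so $\|\omega\psi_{ij}\|_\nu\le Ch^{1/\nu}2^{i/2}$.

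Let $g_i=\sum_j\beta_{ij}\psi_{ij}$. For any two points $x,y$, only a bounded number of terms contribute to $g_i(y)-g_i(x)$. Hence $(\omega g_i)^\nu\le C\sum_j|\beta_{ij}|^\nu(\omega\psi_{ij})^\nu$, and

$$\|\omega g\|\le\sum_i\|\omega g_i\|_\nu\le Ch^{1/\nu}\sum_i2^{i/2}\|\beta_i\|_\nu.$$

The last sum is bounded by (2.2), because $s$ exceeds both $1/p$ and $1/\nu=s/(2s+1)$. ∎

## 5. Proof of the theorems

**Proof of Theorem 2.1.** We first show that, uniformly over the ball,

$$G=g+u+w+Z,\qquad\|u\|^2\le CR_n,\qquad P_0w=0,\qquad\sup_\Gamma\|P_\Gamma w\|=o(t_{c_1}). \tag{5.1}$$

For the block estimator, take $w=0$ and apply Lemma 4.4 with $K_m=n^{-1/2}\varphi_{i_2m}$ and $h=C/n$.

For the term-by-term estimator, let $K_m$ be the projection of $\mathbf 1_{(x_{m-1},x_m]}$ onto $V_{i_1+1}$, where $x_0=0$. By (2.1), this projection preserves constants, and its kernel is $O(2^{i_1})$ and vanishes for $|x-y|>C2^{-i_1}$. So Lemma 4.4 applies with $h=C\log n/n$. On a basis function $f$ of level $i\le i_1$, the remainder $d=G-Z-\sum_mg(x_m)K_m\in V_{i_1+1}$ satisfies

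$$|\langle d,f\rangle|=\Big|\sum_mg(x_m)\int_{x_{m-1}}^{x_m}\big(f(x_m)-f(y)\big)\,dy\Big|\le\frac Cn\int_0^1|f'|\le\frac{C}{\sqrt{n\log n}}.$$

In particular $\|P_0d\|^2\le C2^{i_0}/n$. Thus (5.1) holds with $w=d-P_0d$ and $u=\sum_mg(x_m)K_m-g+P_0d$.

Now fix $\rho\in(\sqrt{c_0/c_1},1)$ and write

$$G=g+\big(u+T_{t_{c_0}}Z\big)+\big(w+Z-T_{t_{c_0}}Z\big).$$

The last bracket has no component in $V_{i_0}$, and its norm on each block is at most $t_{c_0}+o(t_{c_1})\le\rho t_c$. Lemmas 4.2 and 4.3 give both assertions. ∎

**Proof of Theorem 2.2.** By (2.1), each coefficient of $Z$ has the form $z=\sum_ma_m\varepsilon_m$ with $\|a\|_2^2\le C/n$ and $\|a\|_\infty\le C(n\log n)^{-1/2}$. Let $\tau=b\sqrt{n\log n}$, where $b>0$ is small in terms of $L$, $\delta$ and the wavelet. Lemma 4.1 gives $Ez^2\le C/n$ and $Ee^{\tau|z|}\le2n$.

Take $c_0=4/b^2$ and $t=t_{c_0}$, so that $\tau t=2\log n$. Since $x^2e^{-x}$ decreases for $x\ge2$,

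$$Ez^2\mathbf 1\{|z|>t\}\le t^2e^{-\tau t}Ee^{\tau|z|}\le2t^2/n.$$

There are at most $n$ coefficients, so $E\|T_tZ\|^2\le C2^{i_0}/n+2t^2\le CR_n$. Apply Theorem 2.1. ∎

**Proof of Theorem 2.3.** Lemma 4.1 and Bessel's inequality give

$$E\exp\big(\sqrt n\,\langle Z,f\rangle\big)\le\exp\big(L^2\|f\|^2\big),\qquad f\in L^2.$$

We average this over a Gaussian $f$, as in Hsu et al. (2012). Take $f=\sqrt{2/(5L^2)}\sum_{(i,j)\in\Gamma}\xi_j\psi_{ij}$, where the $\xi_j$ are standard normal and independent of each other and of $\varepsilon$. With $W=n\|P_\Gamma Z\|^2/(5L^2)$, Fubini's theorem yields

$$Ee^W\le\big(Ee^{2\xi_1^2/5}\big)^l=5^{l/2}.$$

Take $c_0=9.5L^2$, so that $\|P_\Gamma Z\|>t_{c_0}$ means $W>1.9\,l$. Since $xe^{-x}$ decreases for $x\ge1$ and $\tfrac12\log5<0.9$,

$$EW\mathbf 1\{W>1.9\,l\}\le1.9\,l\,e^{-1.9l}\,5^{l/2}\le2le^{-l}.$$

Fewer than $n$ blocks lie below level $i_2$, and Lemma 4.1 gives $E\|P_0Z\|^2\le2L^22^{i_0}/n$. As $e^{-l}\le e/n$,

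$$E\|T_{t_{c_0}}Z\|^2\le2L^22^{i_0}/n+10L^2le^{-l}\le CR_n.$$

Apply Theorem 2.1 with $c_1=10L^2$. ∎

**Remark 5.1.** The proofs also apply to the interval wavelets of Cohen et al. (1993), with $i_0$ at least their coarsest level. In Lemma 4.4, treat the coarsest scaling functions as one more level. The spaces $V_i$ still contain the constants. The identity in (2.1) fails only within $C2^{-i}$ of the endpoints, which adds $C\|g\|_\infty^2/n$ to $\|u\|^2$ in the block case.

**Remark 5.2.** Suppose the errors are jointly Gaussian and NSD, and satisfy (1.2). Put $a_m=n^{-1/2}\psi_{ij}(x_m)$. By (2.1), $\|a\|_2^2=1+o(1)$ and $\sum_m|a_{m+1}-a_m|=o(1)$, uniformly in $i\le i_1$ and $j$. For $m\ne m'$, Definition 1.2 gives $\mathrm{Cov}(\varepsilon_m,\varepsilon_{m'})\le0$, and hence

$$a_ma_{m'}\mathrm{Cov}(\varepsilon_m,\varepsilon_{m'})\le\sigma^2(a_m-a_{m'})^2.$$

Use this for $0<|m-m'|<k$ and (1.2) for the more distant pairs. It follows that $\mathrm{Var}\sum_ma_m\varepsilon_m\le\sigma^2+v(k)+o(1)$ for every fixed $k$. The Gaussian tail bound then gives

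$$E\|T_{t_{c_0}}Z\|^2\le C2^{i_0}/n+n^{-c_0/(2\sigma^2)+o(1)}.$$

Choose $c_0$ with $2s/(2s+1)<c_0/(2\sigma^2)<1$. By Theorem 2.1, the conclusion of Theorem 2.2 holds with $c=2\sigma^2$.
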